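# Roulette SGD: Optimal Timeouts and a Square-Root Law for Sample-Dependent Compute Times

Claude

*Autonomous unpublished manuscript*

## Abstract

MindFlayer SGD handles heavy-tailed compute times by aborting each computation at a fixed timeout. We ask whether a fixed timeout is still the right rule when a sample's compute time is correlated with its gradient. For smooth nonconvex problems whose noise has a bounded moment of order $r>2$, we determine the minimax time complexity for arbitrary heterogeneous time distributions, up to constant factors in time and accuracy. It is attained by Roulette SGD, which draws timeouts from a Pareto law whose index depends only on $r$. For bounded noise, a gradient with compute time $T$ effectively costs $(\mathbb E\sqrt T)^2$ seconds, which can be finite when $\mathbb ET=\infty$. The lower bound covers all randomized methods, even those that know every compute time in advance. For bounded noise and power-law times of infinite mean, we also find the exact complexity of methods limited to $J$ distinct timeouts. On a single worker, every fixed $J$ is polynomially suboptimal.

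## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is $L$-smooth, possibly nonconvex, and has initial suboptimality at most $\Delta$. There are $n$ parallel workers, each computing unbiased stochastic gradients $g(x;\xi)$ with noise level $\sigma$ (Assumptions 5.1–5.3). We study the time needed to find $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$.

### 1.1 Rennala SGD

The method of Tyurin and Richtárik (2023) repeats two steps:

1. collect a batch of gradients at $x^k$ from whichever workers deliver first;
2. take a step with their average.

It is minimax optimal when worker $i$ always needs $\tau_i$ seconds. With heavy-tailed times, a batch can take very long to arrive.

### 1.2 MindFlayer SGD

Maranjyan, Shaikh Omar and Richtárik (2025) model the compute time as $T_i=\tau_i+\eta_i$, with $\tau_i>0$ fixed and $\eta_i\in[0,\infty]$ random. In each iteration of their method:

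1. worker $i$ makes $B_i$ trials and aborts those that exceed a fixed timeout;
2. the server takes a step with the gradients that arrive.

Their proof of unbiasedness uses the independence of $\eta_i$ and $\xi$. This suits hardware faults. It does not suit delays caused by the sample itself, such as a long sequence or a long rollout.

## 2 Problem Setup and Contributions

Each job of worker $i$ draws a fresh, independent pair $(\xi,T_i)$. The law of $T_i\ge\tau_i$ is known, but **its dependence on $\xi$ is arbitrary and unknown**. Unless aborted, a job at $x$ returns $g(x;\xi)$ after $T_i$ seconds. A worker runs one job at a time, and aborting is free. The law $\mathcal D_i$ of $\xi$ may depend on the worker, provided every worker is unbiased for the same $f$. We say that the data are *shared* if all $\mathcal D_i$ coincide.

To see the difficulty, take $f(x)=x^2/2$ and a continuously distributed time. Let the stochastic gradient be $x+\sigma$ on the faster half of the samples and $x-\sigma$ on the slower half. With its timeout at the median, MindFlayer SGD receives only $x+\sigma$ and converges to $-\sigma$. Raising the timeout reduces the bias but brings back the heavy tail.

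Write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, also for $p<1$, and $a\wedge b=\min\{a,b\}$. Suppose the noise is bounded in $L^r$, where $r\in(2,\infty]$, and put
$$\kappa=\frac{r}{2(r-1)}\in[\tfrac12,1),$$
so that $\kappa=1/2$ for bounded noise. For $S>1$, define the *cap* and the *effective cost* of worker $i$ by
$$h_i(S)=\inf\{h:\mathbb P(T_i>h)\le S^{-\kappa}\},\qquad \mu_i(S)=\|T_i\wedge h_i(S)\|_\kappa .$$
Finally, let
$$H(S,S')=\min_{\emptyset\ne I\subseteq[n]}\max\Big\{\max_{i\in I}h_i(S'),\ S\Big(\sum_{i\in I}\frac1{\mu_i(S')}\Big)^{-1}\Big\},\qquad H(S)=H(S,S).$$

Our contributions are the following.

- In Section 5 we introduce Roulette SGD. It needs $O\big(\frac{L\Delta}\varepsilon H(S)\big)$ seconds, with $S$ a constant multiple of $\sigma^2/\varepsilon$.
- In Section 6 we prove a lower bound of the same form for all randomized methods.
- In Section 7 we determine the loss from using only $J$ distinct timeouts. For one worker with a Lévy-type tail, a fixed timeout needs order $\varepsilon^{-5/2}$ seconds, while the optimum is $\varepsilon^{-2}\ln^2(1/\varepsilon)$.

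## 3 Related Work

Tyurin (2025) gives tight time complexities for arbitrary time-varying speeds, and Begunov and Tyurin (2026) give near-tight ones for sub-exponential random times. Both take the times to be independent of the samples. Dahan et al. (2026) analyze asynchronous momentum SGD under data-dependent delays, with staleness as their concern. When any completed run is as good as another, a fixed timeout is the optimal restart rule (Luby et al., 1993).

Random truncation with reweighting is the classical Russian roulette estimator (McLeish, 2011; Rhee and Glynn, 2015). Beatson and Adams (2019) optimize it for SGD within a family of estimators. Sampling inversely to the square root of the cost is familiar from multilevel Monte Carlo (Giles, 2008). The closest result we recall is by Mohri et al. (2026), who obtain a square-root cost formula and a lower bound for convex finite sums with known component costs. In our setting, a sample's cost is found only by running it. Finishing the run in progress to avoid deadline bias goes back to Glynn and Heidelberger (1991).

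Our hard function adapts the chain and soft projection of Carmon et al. (2020). The usual Bernoulli oracle of Arjevani et al. (2023) has rare errors of size $\sigma^2/\sqrt\varepsilon$, so it is inadmissible for $r>2$. We replace it by an oracle that releases information in proportion to compute time. For one worker with unit times, our bound becomes $\Omega(L\Delta\sigma^2/\varepsilon^2)$ queries under bounded noise. We recall this special case being announced by Jin (2026) and claim no priority for it.

## 4 Motivation and Single Device Case

Take one worker, bounded noise, and $S$ of order $\sigma^2/\varepsilon$. Ignoring the samples with $T>h$ creates a bias of at most $\sigma\,\mathbb P(T>h)$. We can therefore ignore those beyond $h=h(S)$. There are two ways to treat the others.

- **Strategy 1: a fixed timeout.** Run each job for up to $h$ seconds. A trial costs $\mathbb E[T\wedge h]$.
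- **Strategy 2: a random timeout.** Draw $Z\le h$ independently of the job, let $\pi(y)=\mathbb P(Z\ge y)$, and return
$$X=\frac{\mathbf 1\{T\le Z\}}{\pi(T)}\,g(x;\xi).\tag{1}$$

In (1), an aborted job gives $X=0$, and a finished job reveals its own weight. The two strategies have the same mean under every dependence between $T$ and $\xi$. The second is cheaper but noisier. A Pareto timeout balances these effects.

**Proposition 4.1** (Proof in Appendix A). *Let $r\in(2,\infty]$, $h=h(S)<\infty$ and $\mu=\mu(S)$. With $U$ uniform on $(0,1)$, set*
$$Z=h\wedge\mu\,U^{-1/(1-\kappa)}.\tag{2}$$
*Then $\mathbb E[T\wedge Z]\le2\mu$ and $\|1/\pi(T\wedge h)\|_{\kappa/(1-\kappa)}\le2$.*

For bounded noise the rule is $Z=h\wedge(\mu/U^2)$. It at most doubles the second-moment bound, and a trial costs at most $2(\mathbb E\sqrt T)^2$ seconds on average.

## 5 Roulette SGD

> **Algorithm 1 (Roulette SGD).**
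>
> **Input:** $x^0$, stepsize $\gamma$, active workers $I$, window $W$, timeout laws $\pi_i$, trial limits $B_i$. Put $B=\sum_{i\in I}B_i$.
>
> For $k=0,\dots,K-1$:
>
> 1. Each worker $i\in I$ runs consecutive trials (1) at $x^k$, with fresh timeouts $Z_i$. It starts another trial whenever it has made fewer than $B_i$ and the iteration has lasted less than $2W$ seconds.
> 2. When all trials have ended, let $g^k$ be the sum of their outputs divided by $B$. Set $x^{k+1}=x^k-\gamma g^k$.
>
> **Output:** $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.

### 5.1 Theoretical Analysis

**Assumption 5.1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 5.2.** $f(x^0)-\inf f\le\Delta$, where $x^0=0$.

**Assumption 5.3.** For all $i$ and $x$, with $\xi\sim\mathcal D_i$, we have $\mathbb E\,g(x;\xi)=\nabla f(x)$ and $\|g(x;\xi)-\nabla f(x)\|_r\le\sigma$.

A method *succeeds in time $t$* if it outputs, by time $t$, a point with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$. This must hold in every dimension, for every instance satisfying the assumptions, and for every dependence consistent with the laws of the $T_i$.

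#### 5.1.1 Convergence Theory

We first allow general timeout laws.

**Theorem 5.4** (Proof in Appendix A). *Let $S_+=\max\{4,68\sigma^2/\varepsilon\}$ and $h_i=h_i(S_+)$. Suppose each $i\in I$ satisfies $Z_i\le h_i\le W$, $\pi_i(h_i)>0$, and*
$$\mathbb E[T_i\wedge Z_i]\le c_i,\qquad\|1/\pi_i(T_i\wedge h_i)\|_{\kappa/(1-\kappa)}\le v.$$
*Suppose also that $W\sum_{i\in I}1/c_i\ge vS_+$. Then Algorithm 1 with*
$$B_i=\lceil W/c_i\rceil,\qquad\gamma=\frac1{40L},\qquad K=\Big\lceil\frac{1280L\Delta}\varepsilon\Big\rceil$$
*succeeds in time $3KW$.*

#### 5.1.2 Time Complexity

**Theorem 5.5** (Proof in Appendix A). *Suppose $H(S_+)<\infty$. With the timeouts (2), a set $I$ attaining $H(S_+)$, and $W=4H(S_+)$, Roulette SGD succeeds in time*
$$12\Big\lceil\frac{1280L\Delta}\varepsilon\Big\rceil H(S_+).$$

This bound holds for every realization of the compute times and has no logarithmic factor in $n$. A worker's cap decides whether it participates, and its effective cost decides how much it contributes. For deterministic times, $h_i=\mu_i=\tau_i$, and we recover the complexity of Rennala SGD.

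## 6 Lower Bound

We allow any randomized method that takes finitely many actions in finite time. It may query arbitrary points, idle, and abort at any moment. It may even see all durations in advance and skip jobs for free.

**Theorem 6.1** (Proof in Appendix B). *There are universal constants $c,C>0$ such that the following holds for $\varepsilon\le c\min\{L\Delta,\sigma^2\}$ and $S_-=10^{-7}\sigma^2/\varepsilon$.*

*(a) Any method that succeeds in time $t$ has*
$$t\ge c\,\frac{L\Delta}\varepsilon H(S_-).$$
*If the $T_i$ are identically distributed, this holds even when success is required only for shared data.*

*(b) Let $r=\infty$, let the laws of the $T_i$ be arbitrary, and require success only for shared data. Put $m=\big\lceil C\ln\big(\frac{L\Delta}\varepsilon(n+t\sum_i1/\tau_i)\big)\big\rceil$. If $m<S_-$, then*
$$t\ge c\,\frac{L\Delta}\varepsilon H(S_-,S_-/m).$$

Part (a) matches Theorem 5.5 up to universal constants in time and accuracy. In this sense, predicting the lengths of samples gives no advantage over random timeouts. The logarithm in part (b) affects only the caps, and it disappears in the following consequence.

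**Corollary 6.2** (Square-root law; proof in Appendix B). *Let $r=\infty$. Fix $L,\Delta,\sigma>0$ and time distributions with $\mathbb E\sqrt{T_i}<\infty$. For all sufficiently small $\varepsilon$, the minimax time, with or without shared data, is within universal constant factors of*
$$\frac{L\Delta\sigma^2}{\varepsilon^2}\Bigg(\sum_{i=1}^n\frac1{(\mathbb E\sqrt{T_i})^2}\Bigg)^{-1}.$$

## 7 Comparing to MindFlayer SGD

A *$J$-timeout method* fixes at most $J$ values in $(0,\infty]$, depending only on $n,L,\Delta,\sigma,\varepsilon$ and the time distributions. Before each job, without seeing its duration, it selects one of these values. The job then runs until it finishes or reaches that timeout. Queries, estimators and updates are unrestricted. MindFlayer SGD on one worker, or with a common timeout, has $J=1$.

**Theorem 7.1** (Proof in Appendix C). *Let $r=\infty$, $\alpha\in(0,1)$, and $\mathbb P(T_i>y)=y^{-\alpha}$ for all $i$ and $y\ge1$. Let $\varepsilon$ be as in Theorem 6.1 and $S=\sigma^2/\varepsilon$. Up to factors depending only on $\alpha$ and $J$, the minimax time of $J$-timeout methods is*
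$$\frac{L\Delta}\varepsilon\Big(S^{1/(2\alpha)}+\frac{S^{1+e_J}}n\Big),\qquad e_J=\frac12\Bigg(\sum_{l=1}^J\Big(\frac\alpha{1-\alpha}\Big)^l\Bigg)^{-1}.$$

For these laws, $h(S)=S^{1/(2\alpha)}$ and $\sqrt{\mu(S)}=1+\frac12\int_1^{h(S)}y^{-1/2-\alpha}\,dy$. The table gives the resulting times for one worker, divided by $L\Delta/\varepsilon$.

| Tail index | Best fixed timeout | Roulette SGD (optimal) |
|---|---|---|
| $1/2<\alpha<1$ | $S^{(1+\alpha)/(2\alpha)}$ | $S$ |
| $\alpha=1/2$ | $S^{3/2}$ | $S\ln^2S$ |
| $0<\alpha<1/2$ | $S^{(1+\alpha)/(2\alpha)}$ | $S^{1/(2\alpha)}$ |

In the first row the mean compute time is infinite. Yet under arbitrary dependence, Roulette SGD has the rate that MindFlayer SGD has under independence. The exponents $e_J$ decrease strictly to $\max\{0,\frac1{2\alpha}-1\}$, so every fixed $J$ loses a power of $S$.

## 8 Conclusion and Future Work

When the noise has more than two moments, slow samples cannot carry much of the variance, although they can still shift the mean. They should therefore be completed occasionally and given large weights. A Pareto timeout does this at the optimal cost.

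Our method uses the caps and effective costs, and we have not studied how to learn them. For shared data and unequal time distributions, our matching result is limited to bounded noise and has a logarithm in the caps. Removing these two restrictions remains open.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- A. Beatson, R. Adams. Efficient optimization of loops and limits with randomized telescoping sums. *ICML*, 2019.
- G. Begunov, A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- T. Dahan, R. Reshef, S. Goldstein, K. Levy. Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum. arXiv:2605.02043, 2026.
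- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- P. Glynn, P. Heidelberger. Analysis of parallel replicated simulations under a completion time constraint. *ACM TOMACS*, 1991.
- J. Jin. A tight lower bound for smooth nonconvex stochastic optimization with bounded gradient noise. Preprint, 2026 (cited from memory).
- M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inf. Process. Lett.*, 1993.
- A. Maranjyan, O. Shaikh Omar, P. Richtárik. MindFlayer SGD: Efficient parallel SGD in the presence of heterogeneous and random worker compute times. *UAI*, 2025. arXiv:2410.04285.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 2011.
- C. Mohri, A. Globerson, H. Kaplan, T. Koren, Y. Mansour. Cost-aware learning. Preprint, 2026 (cited from memory).
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
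- A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. *ICLR*, 2025.
- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

## Appendix A: Proofs for Roulette SGD

### A.1 Proof of Proposition 4.1

For $y\le h$ we have $\pi(y)=1\wedge(\mu/y)^{1-\kappa}$. Hence
$$\mathbb E[T\wedge Z]=\mathbb E\int_0^{T\wedge h}\pi(y)\,dy\le\frac{\mu^{1-\kappa}}\kappa\,\mathbb E(T\wedge h)^\kappa=\frac\mu\kappa\le2\mu.$$
Also, $1/\pi(T\wedge h)\le1+((T\wedge h)/\mu)^{1-\kappa}$. Both summands have norm one in $L^{\kappa/(1-\kappa)}$. This exponent is at least one, so the triangle inequality applies. ∎

### A.2 Proof of Theorem 5.4

Every trial starts before time $2W$ in its iteration and lasts at most $W$. An iteration therefore lasts at most $3W$. Write $S=S_+$, condition on $x^k$, and put $G=\nabla f(x^k)$.

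**Step 1 (One trial).** A trial of worker $i$ has mean
$$\bar X_i=\mathbb E[g\,\mathbf 1\{T_i\le h_i\}]=p_iG+b_i,$$
where $p_i=\mathbb P(T_i\le h_i)\ge1/2$ and $b_i=-\mathbb E[(g-G)\mathbf 1\{T_i>h_i\}]$. Since $1-\frac1r=\frac1{2\kappa}$, Hölder's inequality gives $\|b_i\|\le\sigma/\sqrt S$. Since $\frac2r+\frac{1-\kappa}\kappa=1$, it also gives
$$\mathbb E\|X\|^2\le\mathbb E\frac{\|g\|^2}{\pi_i(T_i\wedge h_i)}\le v\|g\|_r^2\le2v(\|G\|^2+\sigma^2).$$

**Step 2 (One iteration).** Generate $B_i$ independent trials $X_{ij}$ in advance, and let $N_i$ be the number actually run. The first $B_i-1$ have expected total duration at most $W$. Markov's inequality gives $\mathbb P(N_i=B_i)\ge1/2$, so $\mathbb EN_i\ge B_i/2$. Decompose
$$g^k=\frac1B\sum_iN_i\bar X_i+\frac1B\sum_i\sum_{j\le B_i}\mathbf 1\{N_i\ge j\}(X_{ij}-\bar X_i).$$
The event $N_i\ge j$ depends only on earlier trials. Thus the terms of the double sum are centered and pairwise orthogonal in $L^2$. Using $B\ge vS$ and $S\ge4$, we obtain
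$$\langle G,\mathbb Eg^k\rangle\ge\frac14\|G\|^2-\frac{\sigma\|G\|}{\sqrt S}\ge\frac18\|G\|^2-\frac{2\sigma^2}S,$$
$$\mathbb E\|g^k\|^2\le2\Big(\|G\|+\frac\sigma{\sqrt S}\Big)^2+\frac{4(\|G\|^2+\sigma^2)}S\le5\|G\|^2+\frac{8\sigma^2}S.$$

**Step 3 (Descent).** Smoothness and $\gamma=1/(40L)$ give
$$\mathbb Ef(x^{k+1})\le f(x^k)-\gamma\Big(\frac{\|G\|^2}{16}-\frac{2.1\,\sigma^2}S\Big).$$
Summing over $k$ yields $\mathbb E\|\nabla f(\hat x)\|^2\le640L\Delta/K+34\sigma^2/S\le\varepsilon$. ∎

### A.3 Proof of Theorem 5.5

Proposition 4.1 permits $c_i=2\mu_i$ and $v=2$. The choices of $I$ and $W$ give $h_i\le W$ and $W\sum_{i\in I}1/c_i\ge2S_+$. Apply Theorem 5.4. ∎

## Appendix B: Proofs for the Lower Bound

In Sections B.1–B.3, $S=S_->1$, $R=130$ and $c_0=1/(16R^2)$.

### B.1 The hard instance

Fix smooth functions $\Psi:\mathbb R\to[0,1]$ and $\Phi:\mathbb R\to[0,4]$ such that:

- $\Psi=0$ on $(-\infty,1/2]$, $\Psi=1$ on $[1,\infty)$, and $0\le\Psi'\le3$;
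- $\Phi(y)=2+y$ on $[-1,1]$, $0\le\Phi'\le1$, and $\Phi'=0$ outside $[-2,2]$.

Let $u_1,\dots,u_D$ be independent and uniform on $\{\pm m^{-1/2}\}^m$. For $x=(x_1,\dots,x_D)\in(\mathbb R^m)^D$, put
$$\rho(y)=\frac y{\sqrt{1+\|y\|^2/R^2}},\qquad z_0=1,\qquad z_k=\langle u_k,\rho(x_k)\rangle,$$
$$F(z)=\sum_{k=1}^D\big[\Psi(-z_{k-1})\Phi(-z_k)-\Psi(z_{k-1})\Phi(z_k)\big],\qquad\hat F(x)=F(z)+\frac{\|x\|^2}{10}.$$

**Lemma B.1.** *The function $\hat F$ is $\ell$-smooth for a universal $\ell\ge1$, and $\hat F(0)-\inf\hat F\le4D$. If $|z_D|\le1/2$, then $\|\nabla\hat F(x)\|>1/2$.*

*Proof.* Each summand of $F$ is at least $-4$, and $\hat F(0)=-2$. This proves the gap bound. Next,
$$-\partial_kF=\Psi(-z_{k-1})\Phi'(-z_k)+\Psi(z_{k-1})\Phi'(z_k)+\Psi'(-z_k)\Phi(-z_{k+1})+\Psi'(z_k)\Phi(z_{k+1}),$$
with the last two terms absent for $k=D$. All terms are nonnegative, and at most one in each pair is nonzero. Hence $|\partial_kF|\le13$.

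With $\omega=\sqrt{1+\|y\|^2/R^2}$, the Jacobian of $\rho$ is $\rho'=(\mathrm{Id}-\rho\rho^\top/R^2)/\omega$. We have $\|\rho\|\le R$, $\|\rho'\|\le1/\omega$ and $\|\rho''\|\le6/R$. The Hessian of $F$ is tridiagonal with bounded entries, and each $z_k$ depends on its own block only. The chain rule therefore bounds $\|\nabla^2\hat F\|$ independently of $D$ and $m$.

For the last claim, take the first $k$ with $|z_k|<1$. Then $\partial_kF\le-1$. Block $k$ of $\nabla\hat F$ equals $\partial_kF\cdot\rho'(x_k)u_k+x_k/5$. If $\|x_k\|\ge R/2$, its norm is at least $13-26/\sqrt5>1/2$. Otherwise $\omega\le\sqrt5/2$ at $x_k$, and its inner product with $u_k$ is at most
$$-\frac{1-R^{-2}}\omega+\frac\omega5<-\frac12.\qquad∎$$

The oracle will show a noisy copy of one vector $u_k$. A *channel* consists of a map $V(u;\xi)\in\mathbb R^m$ and, for each worker, a joint law of $(\xi,T_i)$ and a function $\iota_i\ge0$. For every $u\in\{\pm m^{-1/2}\}^m$ we require:

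- **(C1)** $\mathbb EV(u;\xi)=u$ and $\|V(u;\xi)\|_r\le\sqrt S$.
- **(C2)** Given $T_i=y$, the law of $V(u;\xi)$ has a density $\varphi$ with respect to a reference law $\nu_{i,y}$ that does not depend on $u$, and $\int\varphi^2\,d\nu_{i,y}\le e^{m\iota_i(y)}$.

We call $\iota_i(T_i)$ the *information* of a finished job.

Let $a(x)=1+\max\{k\ge0:|z_k|>1/2\}$. If $a=a(x)\le D$, the summands of $F$ with index above $a$ have zero gradient at $x$. Near $x$, summand $a$ equals
$$2\Psi(-z_{a-1})-2\Psi(z_{a-1})-\Psi(|z_{a-1}|)z_a.$$
Therefore $\nabla\hat F(x)=w_a(x)+M_a(x)u_a$, where
$$M_a(x)u=-\nabla_x\big[\Psi(|z_{a-1}|)\langle u,\rho(x_a)\rangle\big].$$
Here $w_a$ is the gradient of the first $a-1$ summands plus $2\Psi(-z_{a-1})-2\Psi(z_{a-1})+\|x\|^2/10$. Both $w_a$ and $M_a$ are defined everywhere and depend only on $x,u_1,\dots,u_{a-1}$. Moreover, $\|M_a\|\le1+3R=391$. Define
$$\hat g(x;\xi)=w_a(x)+M_a(x)V(u_a;\xi),\qquad a=a(x),\tag{3}$$
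and set $\hat g=\nabla\hat F$ when $a(x)=D+1$. By (C1), $\hat g$ is unbiased and $\|\hat g-\nabla\hat F\|_r\le782\sqrt S$.

Finally, put
$$\lambda=\frac{4\ell\sqrt\varepsilon}L,\quad D=\Big\lfloor\frac{L\Delta}{64\ell\varepsilon}\Big\rfloor,\quad f(x)=4\sqrt\varepsilon\,\lambda\,\hat F(x/\lambda),\quad g(x;\xi)=4\sqrt\varepsilon\,\hat g(x/\lambda;\xi).$$
Assumptions 5.1–5.3 hold, the last because $3128^2<10^7$. For small enough $c$ we have $D\ge L\Delta/(128\ell\varepsilon)$. From now on, $z_k$ and $a$ are evaluated at $x/\lambda$. Thus $|z_D|\le1/2$ implies $\|\nabla f(x)\|^2>4\varepsilon$.

### B.2 Information limits progress

Divide a run into stages. Let $t_0=0$. Let $t_k$ be the first time at which the finished jobs that started at or after $t_{k-1}$ have total information above $c_0$, or $\infty$ if this never happens. Stage $k$ is $[t_{k-1},t_k)$.

**Lemma B.2.** *Suppose a method succeeds in time $t$ on the instances above. Let $Q=n+1+t\sum_i1/\tau_i$. If $m\ge c_0^{-1}\ln(8D^2Q)$, then $\mathbb P(t_D\le t)\ge1/4$.*

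*Proof.* We may assume that the method outputs at time $t$ and then stops.

**Step 1 (An auxiliary run).** Answer each job started in stage $k\le D$ by formula (3), but with the index
$$a=1+\max\{0\le j<k:|z_j|>1/2\}.$$
This is the true answer whenever the query has $|z_j|\le1/2$ for all $j\ge k$.

In this run, let $E_k$ be the event that $|z_k|>1/2$ at one of the following points:

- the query of a job that finishes before $t_k$;
- the last query issued to some worker before $t_k$;
- the output, if $t<t_k$.

There are at most $Q$ such points, since a finished job of worker $i$ takes at least $\tau_i$ seconds.

**Step 2 (Change of measure).** Fix $k$. Condition on all durations, the method's random seed, and $u_1,\dots,u_{k-1}$. Before $t_k$, the auxiliary run does not involve $u_{k+1},\dots,u_D$. It involves $u_k$ only through vectors $V(u_k;\xi)$ from jobs that start and finish within stage $k$. These jobs have total information at most $c_0$.

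Let $\mathbb P_0$ be the law obtained by drawing these vectors from their reference laws. Under $\mathbb P_0$, the listed points are independent of $u_k$. Since $\|\rho\|\le R$, Hoeffding's inequality gives
$$\mathbb P_0(E_k)\le2Qe^{-m/(8R^2)}=2Qe^{-2c_0m}.$$

The likelihood ratio $\Lambda$ is the product of the densities $\varphi$ of these vectors. Which job finishes next, and whether it finishes before $t_k$, is determined by the earlier answers and the durations. That job's sample has not been used before. By (C2), the running product of the factors $\varphi^2e^{-m\iota}$ is therefore a supermartingale under $\mathbb P_0$, with at most $Q$ steps. Hence $\mathbb E_0\Lambda^2\le e^{c_0m}$. Cauchy–Schwarz gives
$$\mathbb P(E_k)\le\big(\mathbb E_0\Lambda^2\cdot\mathbb P_0(E_k)\big)^{1/2}\le\big(2Qe^{-c_0m}\big)^{1/2}\le\frac1{2D}.$$

**Step 3 (The true run).** With probability at least $1/2$, no $E_k$ occurs. On this event, consider a finished job that started in stage $k\le D$, and any $j\in\{k,\dots,D\}$. The job either finishes before $t_j$ or is its worker's last job started before $t_j$. Its query thus has $|z_j|\le1/2$, so the job received the true answer. By induction, the two runs agree up to time $t\wedge t_D$.

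If also $t_D>t$, the output has $|z_D|\le1/2$ and hence $\|\nabla f(\hat x)\|^2>4\varepsilon$. For a successful method, the latter has probability at most $1/4$ by Markov's inequality. Therefore $\mathbb P(t_D>t)\le3/4$ in the true run. ∎

### B.3 Proof of Theorem 6.1

**Lemma B.3.** *Let $0\le\iota_i\le1$ and $\|\iota_i(T_i)\|_\kappa\ge1/S$ for all $i$. Then for every $m$ there is a channel with these information functions.*

*Proof.* Put $\beta=\sqrt{\iota_i(T_i)}$ and $A=\beta^{2\kappa-1}/\mathbb E\beta^{2\kappa}$, with $0^0=1$. Given $T_i$, let $\zeta\in\{\pm1\}^m$ have independent coordinates of mean $\beta$. Set $\xi=(A,\zeta)$ and $V(u;\xi)=A\,\zeta\odot u$, where $\odot$ is the coordinatewise product.

We have $\mathbb E[A\beta]=1$ and
$$\|A\|_r=(\mathbb E\beta^{2\kappa})^{-1/(2\kappa)}\le\sqrt S,$$
which gives (C1). Relative to uniform signs, the density has second moment at most $(1+\beta^2)^m\le e^{m\beta^2}$, which gives (C2). ∎

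**Part (a).** Write $h_i=h_i(S)$ and $\mu_i=\mu_i(S)$. Fix $0<H'<H(S)$ and let $I=\{i:h_i\le H'\}$. The definition of $H(S)$ implies
$$H'\sum_{i\in I}\frac1{\mu_i}\le S.\tag{4}$$
Define
$$\iota_i(y)=\frac{y\wedge h_i}{S\mu_i}\quad(i\in I),\qquad\iota_i(y)=\mathbf 1\{y>H'\}\quad(i\notin I).$$
For $i\in I$, we have $\mathbb P(T_i\ge h_i)\ge S^{-\kappa}$, so $\mu_i\ge h_i/S$. Thus $\iota_i\le1$, and $\|\iota_i(T_i)\|_\kappa=1/S$. For $i\notin I$, we have $\mathbb P(T_i>H')>S^{-\kappa}$, so $\|\iota_i(T_i)\|_\kappa\ge1/S$. Apply Lemma B.3, with $m$ as in Lemma B.2.

Consider the jobs that start and finish in a closed interval of length $c_0H'$. Those of workers outside $I$ have no information. Those of a worker $i\in I$ have total information at most $c_0H'/(S\mu_i)$. By (4), the overall total is at most $c_0$.

Every stage therefore lasts more than $c_0H'$, and Lemma B.2 forces $t\ge c_0DH'$. Letting $H'\uparrow H(S)$ gives
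$$t\ge c_0D\,H(S).\tag{5}$$
If the $T_i$ are identically distributed, the construction is the same for all workers, so the data are shared.

**Part (b).** With $C=6/c_0$, the stated $m$ satisfies the condition of Lemma B.2. Put $S'=S/m$, and evaluate $h_i$ and $\mu_i$ at $S'$. Fix $0<H'<H(S,S')$ and let $I=\{i:h_i\le H'\}$, so that (4) holds again. Define
$$\beta_i(y)=\sqrt{\frac{y\wedge h_i}{S'\mu_i}}\quad(i\in I),\qquad\beta_i(y)=\frac{\mathbf 1\{y>H'\}}{\sqrt{S'}\,\mathbb P(T_i>H')}\quad(i\notin I).$$
As in part (a), $\beta_i\le1$. Since $\kappa=1/2$, every worker has $\mathbb E\beta_i(T_i)=\sqrt{m/S}$.

Let $\xi=(l,\zeta)$, where $\zeta$ is a sign with conditional mean $\beta_i(T_i)$, and $l$ is uniform on $[m]$ and independent of $(\zeta,T_i)$. The law of a sign is determined by its mean, so **$\xi$ has the same law for all workers**. With $\mathbf e_l$ the $l$-th basis vector, put
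$$V(u;\xi)=\sqrt S\,\zeta\,\operatorname{sign}\langle u,\mathbf e_l\rangle\,\mathbf e_l.$$
Then $\|V\|=\sqrt S$ and $\mathbb EV=u$. Relative to the uniform law on the $2m$ vectors $\pm\sqrt S\,\mathbf e_l$, the conditional density has second moment $1+\beta_i^2$.

This is a channel with $\iota_i=\beta_i^2/m$. For $i\in I$ it satisfies $\iota_i(y)\le y/(S\mu_i)$. For $i\notin I$ it satisfies $\iota_i(y)=0$ whenever $y\le H'$. The interval argument of part (a) again gives $t\ge c_0DH'$. Let $H'\uparrow H(S,S')$. ∎

### B.4 Proof of Corollary 6.2

Since $\mathbb E\sqrt{T_i}<\infty$, we have $\sqrt y\,\mathbb P(T_i>y)\to0$, and so $h_i(S)=o(S)$. By monotone convergence, $\mu_i(S)\uparrow(\mathbb E\sqrt{T_i})^2$. Bounding $H(S_+)$ by the choice $I=[n]$, Theorem 5.5 gives the upper bound.

For the lower bound, it suffices to consider $t$ no larger than this upper bound. Then $m=O(\ln(1/\varepsilon))$ in Theorem 6.1(b), so $S_-/m\to\infty$. The claim follows from
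$$H(S_-,S_-/m)\ge S_-\Big(\sum_{i=1}^n\frac1{\mu_i(S_-/m)}\Big)^{-1}.\qquad∎$$

## Appendix C: Proof of Theorem 7.1

Define $y_0=0$ and $(1-\alpha)y_j=\alpha y_{j-1}+e_J$. Then
$$y_j=\frac{e_J}\alpha\sum_{l=1}^j\Big(\frac\alpha{1-\alpha}\Big)^l,$$
so the sequence is increasing and $y_J=1/(2\alpha)$.

**Upper bound.** Take $S=S_+$ and $\theta_j=S^{y_j}$, so that $\theta_J=h(S)$. Draw $Z\in\{\theta_1,\dots,\theta_J\}$ with $\mathbb P(Z\ge\theta_j)=\theta_{j-1}^{-\alpha}$. Then
$$\mathbb E\frac1{\pi(T\wedge\theta_J)}\le\sum_{j=1}^J\theta_{j-1}^{\alpha}\,\mathbb P(T>\theta_{j-1})=J,\qquad\mathbb E[T\wedge Z]\le\sum_{j=1}^J\frac{\theta_{j-1}^{-\alpha}\theta_j^{1-\alpha}}{1-\alpha}=\frac{JS^{e_J}}{1-\alpha}.$$
Apply Theorem 5.4 with $I=[n]$, $v=J$, and
$$W=\max\Big\{S^{1/(2\alpha)},\ \frac{J^2S^{1+e_J}}{(1-\alpha)n}\Big\}.$$
Algorithm 1 aborts a trial only at its timeout, so it is a $J$-timeout method.

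**Lower bound.** Take $S=S_-$ and $h=S^{1/(2\alpha)}$. Inequality (5) gives $t\ge c_0Dh$, which is the first term.

Suppose all timeouts are at most $h$. Apply Lemma B.3 with $\iota(y)=\mathbf 1\{y>h\}$. No finished job has any information, so no stage ends. This contradicts Lemma B.2.

Hence some timeout exceeds $h$. List the timeouts in $(1,h)$ as $\theta_1<\dots<\theta_{s-1}$, where $s\le J$. Put $\theta_0=1$ and $\theta_s=h$. Some $j\le s$ satisfies
$$\theta_{j-1}^{-\alpha}\theta_j^{1-\alpha}\ge S^{e_J}.\tag{6}$$
Otherwise, induction would give $\theta_s<S^{y_s}\le h$.

For this $j$, let $p=\theta_{j-1}^{-\alpha}\ge S^{-1/2}$. Apply Lemma B.3 with
$$\iota(y)=\frac{\mathbf 1\{y>\theta_{j-1}\}}{Sp^2},$$
which satisfies $\iota\le1$ and $\|\iota(T)\|_{1/2}=1/S$.

Only jobs with timeout at least $\theta_j$ can deliver information. The timeout is chosen independently of the job's duration, so each such job delivers at most $1/(Sp)$ in expectation. Let $N$ be the number of these jobs that a given worker starts by time $t$. Their values of $T\wedge\theta_j$ sum to at most $t+h\le2t/c_0$, and each has mean at least $\theta_j^{1-\alpha}$. Wald's identity gives
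$$\mathbb EN\le\frac{2t}{c_0\theta_j^{1-\alpha}}.$$

By (6), the expected total information delivered by time $t$ is at most $2nt/(c_0S^{1+e_J})$. Completing $D$ stages requires total information above $c_0D$, so Lemma B.2 shows that this expectation is at least $c_0D/4$. Therefore
$$t\ge\frac{c_0^2D\,S^{1+e_J}}{8n}.\qquad∎$$
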